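# Approximation of Quadratic and Higher-Order Knapsack Problems with Precedence Constraints on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer (2016) gave a PTAS for the quadratic knapsack problem (QKP) on graphs with a fixed excluded minor. QKP is a precedence-constrained knapsack problem with two levels, since the profit of an edge requires both its endpoints. We give a deterministic PTAS for precedence constraints of arbitrary depth, provided that their underlying graph excludes a fixed minor. It handles nonnegative profits and weights, any fixed number of knapsack constraints and any fixed number of periods, and it never exceeds a capacity. In contrast, on subgraph-closed classes with efficiently constructible clique minors of polynomial size, the problem has no constant-factor approximation under the Exponential Time Hypothesis. This applies to 3-book embeddable graphs. The scheme rests on a separator theorem for sets closed under reachability. It also yields a PTAS for the scheduling problem $1|prec|\sum w_jC_j$ when the precedence graph excludes a fixed minor.

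**Keywords:** quadratic knapsack problem, precedence constraints, excluded minor, approximation scheme, single machine scheduling.

## 1 Introduction

In the *precedence-constrained knapsack problem* (PKP), also called partially ordered knapsack, the items are the vertices of a digraph $G=(V,A)$. An arc $(u,v)$ means that $u$ can be packed only together with $v$. We consider a version with $d$ knapsack constraints and $T$ periods, in which $x_{vt}=1$ if item $v$ has been packed by period $t$:

$$
\begin{aligned}
(PKP)\qquad \max\ &\sum_{v\in V}\sum_{t=1}^T p_{vt}x_{vt}\\
\text{s.t. }&\sum_{v\in V}\sum_{t=1}^T w^i_{vt}x_{vt}\le c_i, && i=1,\dots,d,\\
&x_{ut}\le x_{vt}, && (u,v)\in A,\ t\le T,\\
&x_{vt}\le x_{v,t+1}, && v\in V,\ t<T,\\
&x_{vt}\in\{0,1\}.
\end{aligned}
$$

All coefficients are nonnegative rationals in binary encoding. The classical problem has $d=T=1$. Graph properties always refer to the undirected graph underlying $G$. We do not require $G$ to be transitively closed, so an item may depend on arbitrarily many others even if $G$ is planar.

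The *quadratic knapsack problem* (QKP) awards an additional profit $p_{uv}\ge0$ whenever both ends of an edge $uv$ are packed. To write it as PKP, replace the edge by an item of weight zero and profit $p_{uv}$ that requires $u$ and $v$. This only subdivides the graph. Synergies among more than two items are modelled in the same way.

For general graphs, Taylor (2016) approximates QKP within $O(n^{2/5+\varepsilon})$. Pferschy and Schauer (2016) gave an FPTAS for bounded treewidth and a PTAS for graphs with a fixed excluded minor. Their PTAS follows Baker (1994): it discards a small share of the interactions, so that the rest has bounded treewidth. Romero et al. (2023) develop this principle for a broad family of local objectives. It does not carry over directly to PKP. Discarding one item forces us to discard everything that depends on it, and packing one item forces us to pay for everything it requires.

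Positive results for PKP have therefore concerned special orders. They include an FPTAS for in-trees and out-trees (Johnson and Niemi 1983) and for two-dimensional orders (Kolliopoulos and Steiner 2007). Planar orders have unbounded dimension (Kelly 1981), so these results do not cover them. The version with several periods and resources is used in mine planning; see Bienstock and Zuckerberg (2010).

### 1.1 Clique minors and the densest $k$-subgraph problem

The densest $k$-subgraph problem (D$k$S) asks for $k$ vertices of a graph that span as many edges as possible. Under the Exponential Time Hypothesis (ETH), it has no constant-factor approximation in polynomial time (Manurangsi 2017).

Pferschy and Schauer (2016) observed that QKP inherits the hardness of D$k$S on classes with large cliques. This leaves a wide gap between their positive and negative results. For PKP, large clique *minors* already suffice.

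**Theorem 1.** *Let $\mathcal G$ be a subgraph-closed class. Suppose that for every $m$, a graph of $\mathcal G$ and a model of a $K_m$ minor in it can be constructed in time $m^{O(1)}$. Then a constant approximation ratio for PKP on $\mathcal G$, even for acyclic instances with $d=T=1$, gives the same ratio for D$k$S on all graphs.*

**Proof.** Given a D$k$S instance $J$, construct a clique minor with one branch set for each vertex and each edge of $J$. In the branch set of a vertex, orient a spanning tree towards a root of weight 1. In the branch set of an edge, orient a spanning tree away from a root of profit 1. Direct one edge from it into the branch set of each endpoint. Delete everything else, set all other weights and profits to zero, and let the capacity be $k$.

A feasible solution of profit $z$ gives at most $k$ vertices of $J$ that span at least $z$ edges. Conversely, any such vertices give a feasible solution of profit at least $z$. □

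Theorem 1 applies to 3-book embeddable graphs, which include subdivisions of $K_m$ of polynomial size (Dujmović and Wood 2005). It also applies to subgraphs of grids with two layers. There, the $i$-th branch set consists of row $i$ of one layer and column $i$ of the other.

### 1.2 Contributions

Throughout, $G$ has no $K_h$ minor, where $h\ge3$. The input length is $|I|$, and $0<\varepsilon\le1/2$. All algorithms are deterministic.

1. Section 2 shows that if every item together with its requirements is light, then the instance can be covered by small sets that respect the precedence constraints and have little overlap.

2. Section 3 contains the main result, Theorem 9. A feasible $(1-\varepsilon)$-approximate solution of PKP can be computed in time
$$|I|^{(hT)^{O(1)}(d/\varepsilon)^{O(d)}}.$$
This is a PTAS for fixed $h$, $d$ and $T$. We also obtain a PTAS for the covering version with $d=T=1$.

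3. Section 4 gives a PTAS for $1|prec|\sum w_jC_j$ for every fixed $h$.

Under ETH, Theorems 1 and 9 classify PKP on minor-closed classes: every proper one admits a PTAS, while the class of all graphs admits no constant ratio. They give the same sharp transition between two and three book pages.

For $d\ge2$, an exponent depending on $\varepsilon$ is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$, even without arcs (Kulik and Shachnai 2010). We do not settle whether it is necessary for $d=1$. The question of Pferschy and Schauer about an FPTAS for QKP is addressed only for instances with light items (Corollary 11).

## 2 Separators for Precedence Constraints

### 2.1 Hops, cones and regions

In Sections 2.1 and 2.2, $G$ is a $K_h$-minor-free graph in which some edges are oriented, possibly in both directions.

A *hop* is a single edge or a directed path, traversed in either direction. Every subpath of a hop is a hop. For $C\subseteq V$, let $\operatorname{dist}_C(u,v)$ be the least number of hops that form a $u$–$v$ walk in $G[C]$. This way of measuring distance is related to the layering of planar digraphs by Thorup (2004). The *cone* $D_C(v)$ consists of the vertices reachable from $v$ by directed paths in $G[C]$, including $v$.

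A *$\rho$-region* is a nonempty set $F\subseteq V$ with $\operatorname{dist}_F(u,v)\le\rho$ for all $u,v\in F$. We are given a family of $\rho$-regions with nonnegative weights, of total weight $M>0$. A partition *cuts* a region if no part contains it.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $\rho,s$ be positive integers. Suppose that for every vertex $v$, the regions meeting $D_V(v)$ have total weight at most*
$$\Delta\le \frac{M}{(h\rho s)^{\kappa}}.$$
*Then one can compute in polynomial time a partition of $V$ such that the cut regions weigh at most $M/s$, and the regions inside any one part weigh at most $2M/3$.*

The closest earlier result is the separator theorem of Lee (2017) for region intersection graphs; see also Korhonen and Lokshtanov (2024). As in that work and in Biswal et al. (2010), we combine low-diameter partitions with the principle that routings of low congestion create clique minors. We give a direct deterministic proof for the form needed here.

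The first lemma adapts the partition of Klein et al. (1993) to hops.

**Lemma 3.** *For $C\subseteq V$ and an integer $r\ge1$, one can compute in polynomial time a partition of $C$ with the following properties.*

1. *Among the regions contained in $C$, those that are cut weigh at most $h\rho M/r$.*
2. *Every part has a center $o\in C$ such that $\operatorname{dist}_C(o,v)\le 11h^2r$ for all its vertices $v$.*

**Proof.** Start with the components of $G[C]$ and repeat the following step $h$ times. In each current part $C'$, choose a root and let the *level* of a vertex be its distance from the root under $\operatorname{dist}_{C'}$. Divide the levels into intervals of $r$ consecutive integers. Replace $C'$ by the components induced by these intervals.

A region inside $C'$ is connected and occupies at most $\rho+1$ consecutive levels. It is therefore cut by at most $\rho$ of the $r$ shifts of the intervals. Choosing the best shift in every part proves the first property.

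Consider a final part $C_h$ and its predecessors $C_0\supseteq C_1\supseteq\dots\supseteq C_h$. Let $\lambda_i$ be the level function on $C_{i-1}$, and let $[b_i,b_i+r)$ be the interval that produced $C_i$. If some $b_i<4r$, the corresponding root is a center. Otherwise define
$$R_i=\{v\in C_{i-1}:\lambda_i(v)\le b_i-4r\},\qquad i=1,\dots,h.$$

From a vertex of level $j\ge1$ there is a hop to level $j-1$, and all vertices of this hop have level $j$ or $j-1$. Stop at its first vertex of level $j-1$ and repeat. This gives a *descending path* to the root, along which the level never increases. Hence each $R_i$ is nonempty and connected. These sets are disjoint, since $R_i\subseteq C_{i-1}\setminus C_i$.

For $z\in C_h$, put $z_h=z$. For $i=h,\dots,1$, let $P_i$ follow a descending path for $\lambda_i$ from $z_i$, stopping just before $R_i$. Let $z_{i-1}$ be its first vertex of level $b_i-2r$. Each $P_i$ has at most $5r$ hops. Thus $A(z)=\bigcup_iP_i$ is connected, is adjacent to every $R_i$, and lies within distance $5hr$ of $z$.

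We claim that $P_i$ avoids every $R_j$.

* For $j=i$, this holds by construction.
* For $j<i$, it follows from $P_i\subseteq C_{i-1}\subseteq C_j$.
* For $j>i$, we have $R_j\subseteq C_i$. The vertices of $P_i$ in $C_i$ form an initial segment of at most $r$ hops. Since $\lambda_{i+1}(z_i)=b_{i+1}-2r$, their $\lambda_{i+1}$-levels lie in $[b_{i+1}-3r,\,b_{i+1}-r]$. So they avoid both $R_{i+1}$ and $C_{i+1}$, and the latter contains all later $R_j$.

If $C_h$ had $h$ vertices at pairwise distance greater than $10hr$, their sets $A(z)$ and the sets $R_i$ would form a $K_{h,h}$ minor. That would give a $K_h$ minor.

Finally, fix $o\in C_h$. The function $\operatorname{dist}_C(o,\cdot)$ changes by at most one along an edge, and $C_h$ is connected. Its maximum on $C_h$ is therefore less than $(h-1)(10hr+1)\le11h^2r$. □

By Kostochka (1984) and Thomason (1984), there is an integer $g=O(h\sqrt{\log h})$ such that every $K_h$-minor-free graph on $q$ vertices has at most $(g-1)q$ edges. Two members of a list of sets form an *exclusive pair* if some vertex belongs to both and to no other member.

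**Lemma 4.** *Let $C_1\supseteq\dots\supseteq C_q$ and $D_j=D_{C_j}(v_j)$. Then $D_1,\dots,D_q$ has at most $gq$ exclusive pairs.*

**Proof.** For $i<j$, a directed path in $G[C_j]$ that enters $D_i$ stays in $D_i$. Hence each of the disjoint sets
$$B_j=D_j\setminus\bigcup_{i<j}D_i$$
is either empty, or connected and contains $v_j$.

Let $i<j$ be an exclusive pair, witnessed by $v$. If $v_j\in D_i$, then $D_j\subseteq D_i$, so $j$ belongs to no other exclusive pair. There are at most $q$ pairs of this kind.

Otherwise take a directed $v_j$–$v$ path in $G[C_j]$. It avoids every $D_l$ with $l<j$ and $l\ne i$. It therefore starts in $B_j$ and passes directly into $B_i$. Contracting the nonempty sets $B_j$ shows that there are at most $(g-1)q$ such pairs. □

### 2.2 Proof of Theorem 2

Put
$$r=2h\rho s,\qquad L=22h^2r,\qquad N=145h^4gL^2.$$
Choose $\kappa$ large enough that the hypothesis implies $N^2L\Delta\le M/(2s)$. Fix a vertex $z_F$ in every region $F$.

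*The algorithm.* Let $C_1=V$. In round $t$, apply Lemma 3 to $C_t$. If every part contains regions of total weight at most $2M/3$, return these parts together with $V\setminus C_t$.

Otherwise some part, with center $o_t$, contains a family $\mathcal F_t$ of regions of weight greater than $2M/3$. For each $F\in\mathcal F_t$, choose a walk $W_t(F)$ from $o_t$ to $z_F$ in $G[C_t]$ with at most $11h^2r$ hops. A hop is covered by the cones of its two ends. We can thus cover $W_t(F)$ by exactly $L$ cones of $G[C_t]$, allowing repetitions. Let $E_t(F)$ be their union.

Let $X_t$ consist of the vertices $v$ for which the regions $F\in\mathcal F_t$ with $v\in E_t(F)$ weigh more than $M/N$. Continue with $C_{t+1}=C_t\setminus X_t$.

*The cut weight.* Each $E_t(F)$ meets regions of total weight at most $L\Delta$. A region meeting $X_t$ meets $E_t(F)$ for regions $F$ of total weight more than $M/N$. By double counting, the regions meeting $X_t$ weigh at most $NL\Delta$.

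Suppose the algorithm stops within $N$ rounds. Then the regions meeting $V\setminus C_t$ weigh at most $N^2L\Delta\le M/(2s)$. Lemma 3 cuts at most another $M/(2s)$, so the output is as required.

Each region has weight at most $\Delta$. Thus $h\rho s\le M/\Delta$ is bounded by the number of regions, and the running time is polynomial.

*Termination.* Suppose that $N$ rounds are completed without stopping. Choose $t\le N$ uniformly, a region $F$ with probability proportional to its weight, and one of the $L$ cones covering $W_t(F)$ uniformly. If $F\notin\mathcal F_t$, take the empty set instead. A vertex belongs to $X_t$ for at most one $t$, so it lies in this random cone with probability at most $2/N$.

Let $\pi$ be the probability that two independent such cones intersect. We bound it by the sampling argument of Clarkson and Shor (1989). Draw $q=\lfloor N/4\rfloor+2$ cones. If two of them intersect, a fixed common vertex avoids all the others with probability at least $1/2$. After sorting the cones by round, Lemma 4 gives
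$$\binom q2\frac{\pi}{2}\le gq,\qquad\text{and hence}\qquad \pi\le\frac{16g}{N}.$$

Now choose rounds $t_1,\dots,t_h$ independently and uniformly. For every unordered pair $\{i,j\}$, the family $\mathcal F_{t_i}\cap\mathcal F_{t_j}$ weighs more than $M/3$. Choose $F_{ij}=F_{ji}$ from it proportionally to weight, independently for different pairs. Write $W_{ij}=W_{t_i}(F_{ij})$.

Given the rounds, each region is chosen with at most three times its probability in the first experiment. Therefore
$$\Pr[W_{ij}\cap W_{kl}\ne\emptyset]\le9L^2\pi\qquad\text{whenever } i\ne k\text{ and }\{i,j\}\ne\{k,l\}.$$
Since $9h^4L^2\pi<1$, there is an outcome in which all these pairs of walks are disjoint.

For $i<j$, the walks $W_{ij}$ and $W_{ji}$ have the same last vertex. Shorten $W_{ij}$ so that it ends just before it first meets $W_{ji}$. It still contains $o_{t_i}$, because this vertex also lies on $W_{il}$ for a third index $l$, and $W_{il}$ avoids $W_{ji}$.

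The $h$ sets $\bigcup_{j\ne i}W_{ij}$ are now connected, disjoint and pairwise adjacent. They form a $K_h$ minor, a contradiction. □

### 2.3 Covering by small closed sets

We return to PKP. Its *elements* are the pairs $(v,t)$. There is an arc $(u,t)\to(v,t)$ for each $(u,v)\in A$, and an arc $(v,t)\to(v,t+1)$ for $t<T$. A set of elements is *closed* if no arc leaves it. The solutions of PKP are exactly the closed sets that respect the capacities.

A set $Z$ is *convex* if it contains every directed path whose ends lie in $Z$. The difference of two closed sets is convex. A subset $Y\subseteq Z$ is *closed in $Z$* if no arc leads from $Y$ to $Z\setminus Y$. If $Z$ is convex, so is such a subset.

For an element $a$, let $D(a)$ be the set of elements reachable from $a$, and $U(a)$ the set of elements that reach $a$. Both include $a$.

**Lemma 5.** *There is an absolute constant $\kappa'$ with the following property. Let $Z$ be convex, let $\mu$ be a nonnegative weight function, and let $\Delta>0$ satisfy $\mu(D(a)\cap Z)\le\Delta$ for all $a\in Z$. Let $0<\eta\le1$ and $B\ge(hT/\eta)^{\kappa'}\Delta$. Then one can compute in polynomial time sets $Y_1,\dots,Y_m$, closed in $Z$, with*
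$$\bigcup_jY_j=Z,\qquad \mu(Y_j)\le B,\qquad \sum_j\mu(Y_j)\le(1+\eta)\mu(Z).$$
*The same holds with all arcs reversed.*

**Proof.** Starting with $Z$, we split every set $Y$ with $\mu(Y)>B$ into two overlapping sets that are closed in $Y$.

*One split.* Restrict $G$ to the items occurring in $Y$. Let $\tau(v)$ be the first period $t$ with $(v,t)\in Y$. For an arc $(u,v)$ we have $\tau(v)\le\tau(u)$, since otherwise convexity would put $(v,\tau(u))$ in $Y$. Keep the orientation of an arc only if its ends have the same $\tau$-value. All other arcs become unoriented edges.

For $a\in Y$, let $F_a$ be the set of items occurring in $U(a)\cap Y$, with weight $\mu(a)$. A directed path in $Y$ ending at $a$ projects to a walk in $F_a$. The value of $\tau$ changes at most $T-1$ times along it, so it has at most $2T-1$ hops. Thus $F_a$ is a $4T$-region. If $F_a$ meets the cone of $v$, then $(v,\tau(v))$ reaches $a$. Hence the regions meeting one cone weigh at most $\Delta$.

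Apply Theorem 2 with the largest integer $s$ such that $(4hTs)^\kappa\Delta\le\mu(Y)$. For large $\kappa'$ we have $s\ge6$ and
$$\frac1s\le8hT\left(\frac{\Delta}{\mu(Y)}\right)^{1/\kappa}.\tag{1}$$

Let $X$ contain the elements whose regions are cut. Group the other elements by the part containing their region. An arc $a\to a'$ in $Y$ implies $F_a\subseteq F_{a'}$. Therefore $X$ together with any collection of groups is closed in $Y$.

Each group weighs at most $2\mu(Y)/3$, so we can divide the groups into two collections that each weigh at most $2\mu(Y)/3$. Adding $X$ to both gives sets $Y',Y''$, closed in $Y$, that cover $Y$ and satisfy
$$\mu(Y'),\ \mu(Y'')\le\tfrac56\mu(Y),\qquad \mu(Y')+\mu(Y'')\le(1+1/s)\mu(Y).$$

*Total overlap.* Read any branch of the recursion from the bottom. The sets split on it have weights at least $B,\ (6/5)B,\ (6/5)^2B,\dots$. By (1), the values $1/s$ on this branch sum to $O(hT(\Delta/B)^{1/\kappa})$. This is at most $\eta/2$ for large $\kappa'$. The final total weight is therefore at most $e^{\eta/2}\mu(Z)\le(1+\eta)\mu(Z)$.

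Since $\mu(Z)\le|Z|B$, the recursion has depth $O(\log|Z|)$ and at most $2|Z|$ splits per level.

Reversing all arcs between elements amounts to reversing $G$ and the order of the periods. This gives the last statement. □

## 3 PTAS for PKP on Minor-Free Graphs

We use Lemma 5 twice. Applied to weights, it rounds the LP relaxation with a small violation of the capacities. Applied to profits in the reversed graph, it shows that a near-optimal solution leaves room for this violation.

### 3.1 Rounding the LP relaxation

For convex $Z$ and $b_1,\dots,b_d\in[0,1]$, consider
$$\max\{p(y):\ y\in[0,1]^Z,\ \ w^i(y)\le b_i\ (i\le d),\ \ y_a\le y_{a'}\text{ for all arcs }a\to a'\text{ in }Z\}.\tag{2}$$
Here $p(y)=\sum_ap_ay_a$, and likewise for other weight functions. Put $\mu=\sum_iw^i$. For $0<\eta\le1/2$, define
$$\theta=\frac{\eta}{4d},\qquad \eta'=\frac{\eta\theta^d}{8d},\qquad \Delta(\eta)=\theta\left(\frac{\eta'}{hT}\right)^{\kappa'}.$$

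**Lemma 6.** *Suppose $\mu(D(a)\cap Z)\le\Delta(\eta)$ for all $a\in Z$. Then one can compute in polynomial time a set $S$, closed in $Z$, whose profit is at least the value of (2) and which satisfies $w^i(S)\le b_i+\eta$ for all $i$.*

**Proof.** Let $y$ be an optimal vertex of (2). It has at most $d$ distinct values in $(0,1)$ (cf. Bienstock and Zuckerberg 2010). Otherwise these values could be perturbed in both directions while preserving all $d$ weights.

*Separating the scales.* List the distinct positive values of $y$ in decreasing order. Start a new block whenever a value is less than $\theta$ times its predecessor. Let $\alpha_k$ and $\beta_k$ be the largest and smallest values of block $k$. Then $\beta_k\ge\theta^d\alpha_k$.

The set $Z_k=\{a:y_a\ge\beta_k\}$ is closed in $Z$. Define $y^k=\min(y,\alpha_k)$ on $Z_k$ and $y^k=0$ elsewhere. If $y_a$ belongs to block $k$, then $y^k_a=y_a$. Earlier blocks contribute zero at $a$, and each later block contributes at most $\theta y_a$. Consequently,
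$$\sum_ky^k\le(1+\eta/4)y,\qquad \sum_k\alpha_k\mu(Z_k)\le\theta^{-d}\sum_k\mu(y^k)\le2d\,\theta^{-d}.\tag{3}$$

*Forming classes.* By Lemma 5, cover each $Z_k$ by sets $Y_{kj}$ that are closed in $Z_k$, have $\mu$-weight at most $\theta$, and have total $\mu$-weight at most $(1+\eta')\mu(Z_k)$. Assign each element $a$ with $y_a>0$ to one set $Y_{kj}$ containing it, where $k$ is the block of $y_a$.

Regard each $Y_{kj}$ as a class of a multiple-choice problem. Its options are the sets
$$\{a\in Y_{kj}:y^k_a>\xi\},\qquad 0\le\xi<1.$$
There are at most $d+2$ of them. All are closed in $Z$, and one is $Y_{kj}$ itself. An option has its ordinary weights, but its *value* counts only the profits of elements assigned to its class.

Choosing $\xi$ uniformly gives a fractional selection of total value $p(y)$. By (3), its weight in constraint $i$ is at most
$$\sum_kw^i(y^k)+\eta'\sum_k\alpha_k\mu(Z_k)\le b_i+\eta/2.$$

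*Selecting options.* Compute an optimal basic solution of the multiple-choice LP with capacities $b_i+\eta/2$. It has one equation per class and $d$ further constraints. Hence at most $d$ classes use more than one option. In these classes select the whole set $Y_{kj}$. This loses no value and adds at most $d\theta=\eta/4$ to each weight.

Let $S$ be the union of the selected options. Its weights are at most the sums of their weights. Its profit is at least the sum of their values, because no element is assigned twice. □

Let $z^*$ denote the optimal value of PKP.

**Theorem 7.** *For $0<\eta\le1/2$, a closed set $S$ with $p(S)\ge z^*$ and $w^i(S)\le(1+\eta)c_i$ for all $i$ can be computed in time $|I|^{(hT)^{O(1)}(d/\eta)^{O(d)}}$.*

**Proof.** Scale each positive capacity to 1. If $c_i=0$, replace the positive coefficients of constraint $i$ by 2 and its capacity by 1.

Let $S^*$ be optimal, so $\mu(S^*)\le d$. Starting with $R=\emptyset$, add $D(a)$ to $R$ as long as some $a\in S^*$ has $\mu(D(a)\setminus R)>\Delta(\eta)$. This takes at most $d/\Delta(\eta)$ steps. Put
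$$Z=\{a\notin R:\mu(D(a)\setminus R)\le\Delta(\eta)\}.$$
Both $R$ and $R\cup Z$ are closed, and $S^*\setminus R\subseteq Z$. Thus $S^*\setminus R$ is feasible for (2) with $b_i=1-w^i(R)$. Adding $R$ to the set from Lemma 6 gives the required solution.

The algorithm tries every feasible set $R$ generated by at most $d/\Delta(\eta)$ elements and keeps the most profitable result. □

### 3.2 Meeting the capacities

Reducing the capacities slightly can destroy all profit, since one heavy item may be required by everything else. The next lemma shows that the requirements of a few elements include all such indispensable items.

**Lemma 8.** *Let $\gamma=\varepsilon/(6d)$. There is a set $Q$ of at most $(hTd/\varepsilon)^{O(1)}$ elements and a closed set $S'$ containing $R=\bigcup_{a\in Q}D(a)$ such that $R$ is feasible and*
$$p(S')\ge(1-\varepsilon)z^*,\qquad w^i(S'\setminus R)\le(1-\gamma)(c_i-w^i(R))\quad\text{for all }i.$$

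**Proof.** We may assume $z^*>0$. We first bound the VC-dimension of the family of sets $U(a)$. For $T=1$, a sharper bound is due to Le and Wulff-Nilsen (2024).

Suppose a shattered set contains $q$ elements of one period. Then every two of the corresponding cones of $G$ form an exclusive pair. Lemma 4 gives $\binom q2\le gq$, so the VC-dimension is at most $\nu=T(2g+1)$.

Let $S^*$ be optimal, and put $\beta=\varepsilon/(2d)$ and $\delta=\beta/(hT)^{\kappa'}$. By Haussler and Welzl (1987), for a probability measure and a family of VC-dimension at most $\nu$, some $O((\nu/\delta)\log(\nu/\delta))$ points of the support meet every member of measure greater than $\delta$. Apply this to the measure $p/z^*$ on $S^*$, and let $Q\subseteq S^*$ be the resulting set.

Every element $a$ with $p(U(a)\cap S^*)>\delta z^*$ is reachable from $Q$ and hence belongs to $R$. Therefore the convex set $Z=S^*\setminus R$ satisfies
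$$p(U(a)\cap Z)\le\delta z^*\qquad\text{for all }a\in Z.$$

Apply Lemma 5 with reversed arcs, weight function $p$, $\eta=1$ and $B=\beta z^*$. It covers $Z$ by sets that no arc from the rest of $Z$ enters. Each has profit at most $\beta z^*$, and their profits sum to at most $2z^*$. Merge them greedily into at most $2/\beta+1\le3/\beta$ unions, each of profit at most $2\beta z^*$.

For each constraint $i$, one of these unions has $w^i$-weight at least $(\beta/3)w^i(Z)=\gamma w^i(Z)$. Remove these at most $d$ unions from $S^*$ to obtain $S'$. This set is closed, since $R$ is closed as well. We lose profit at most $2d\beta z^*=\varepsilon z^*$. Finally, $w^i(Z)\le c_i-w^i(R)$ gives the weight bounds. □

**Theorem 9.** *On $K_h$-minor-free graphs, a feasible solution of PKP with profit at least $(1-\varepsilon)z^*$ can be computed in time $|I|^{(hT)^{O(1)}(d/\varepsilon)^{O(d)}}$. In particular, there is a PTAS for all fixed $h$, $d$ and $T$.*

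**Proof.** Enumerate all sets $Q$ within the size bound of Lemma 8 whose generated closed set $R$ is feasible. For each one, set the weights on $R$ to zero and replace $c_i$ by $(1-\gamma)(c_i-w^i(R))$. Apply Theorem 7 with $\eta=\gamma$, and add $R$ to its output.

The resulting set is closed, and its original weight in constraint $i$ is at most
$$w^i(R)+(1+\gamma)(1-\gamma)(c_i-w^i(R))\le c_i.$$
For the set $Q$ of Lemma 8, the set $S'$ is feasible in the modified instance. The corresponding output therefore has profit at least $p(S')\ge(1-\varepsilon)z^*$. Return the best output. □

Through the transformation in Section 1, Theorem 9 covers QKP with precedence constraints and a fixed number of capacities. It also covers polynomial objectives of arbitrary degree with nonnegative coefficients. In both cases, the graph that must exclude a fixed minor consists of the precedence arcs and the incidences between terms and items.

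Two further consequences concern the case $d=T=1$.

**Corollary 10.** *For fixed $h$, there is a PTAS for finding a closed set of minimum weight whose profit reaches a given target.*

**Proof.** Scale the weights to integers. Run Theorem 7 with $\eta=\varepsilon$, and call a capacity successful if the output reaches the target. Every capacity at least as large as the minimum weight is successful. Binary search finds a successful integer $c$ such that $c=0$ or $c-1$ is unsuccessful. Thus $c$ is at most the minimum weight, and the output weighs at most $(1+\varepsilon)c$. □

**Corollary 11.** *There is an absolute constant $\kappa''$ such that the following holds. If every item together with its requirements weighs at most $(\varepsilon/h)^{\kappa''}c$, then a feasible $(1-\varepsilon)$-approximate solution can be found in polynomial time, with an exponent independent of $h$ and $\varepsilon$. For QKP it suffices that every item weighs at most half this bound.*

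**Proof.** Scale $c$ to 1. Apply Lemma 6 to all elements, with $b_1=1-\varepsilon$ and $\eta=\varepsilon$. Scaling an optimal solution by $1-\varepsilon$ shows that (2) has value at least $(1-\varepsilon)z^*$. □

## 4 PTAS for Scheduling with Minor-Free Precedence Graphs

In $1|prec|\sum w_jC_j$, the vertices of an acyclic digraph are jobs with processing times $\ell_v>0$ and weights $\omega_v\ge0$. An arc $(u,v)$ requires $v$ to precede $u$. The jobs are processed on one machine, and we minimize $\sum_v\omega_vC_v$, where $C_v$ is the completion time of $v$.

The general problem has several 2-approximations, including that of Chekuri and Motwani (1999). This ratio is optimal under a variant of the Unique Games Conjecture (Bansal and Khot 2009). Better ratios are known for orders of bounded fractional dimension (Ambühl et al. 2011), and Sitters (2021) gave a PTAS for interval orders. A connection to partially ordered knapsack was established by Woeginger (2003). Here we use the fact that Theorem 7 handles several periods at once.

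**Theorem 12.** *For every fixed $h$, the problem $1|prec|\sum w_jC_j$ has a PTAS when the precedence constraints are given by a $K_h$-minor-free graph.*

**Proof.** By Sidney (1975), a nonempty closed set of jobs $X$ maximizing $\omega(X)/\ell(X)$ is processed first in some optimal schedule. Such a set can be found in polynomial time by minimum cut computations; see Chekuri and Motwani (1999). Remove it and repeat. This divides the jobs into consecutive blocks, and it suffices to approximate each block separately.

Consider one block, with total processing time $P$, total weight $\Omega$ and optimal cost $\mathrm{OPT}$. By the choice of the block, any schedule completes weight at most $\Omega\xi/P$ by time $\xi$. Integrating the unfinished weight gives the known bound
$$\mathrm{OPT}\ge P\Omega/2.\tag{4}$$

Let $T=\lceil8/\varepsilon\rceil$ and $\eta=\varepsilon/4$. Form the PKP instance with $T$ periods, profits $p_{vt}=\omega_v$, and the $d=T$ constraints
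$$\sum_v\ell_vx_{vt}\le tP/T,\qquad t=1,\dots,T.$$
An optimal schedule gives a feasible solution $x^*$, where $x^*_{vt}=1$ if $C^*_v\le tP/T$. Let $x$ be the output of Theorem 7. Define
$$\tau_v=T+1-\sum_tx_{vt},$$
and define $\tau_v^*$ from $x^*$ in the same way. The profit guarantee says that $\sum_v\omega_v\tau_v\le\sum_v\omega_v\tau_v^*$.

Schedule the jobs by nondecreasing $\tau_v$, breaking ties consistently with the precedence constraints. Then
$$C_v\le(1+\eta)\tau_vP/T,\qquad\text{whereas}\qquad C_v^*\ge(\tau_v^*-1)P/T.$$
Together with (4), this gives
$$\sum_v\omega_vC_v\le(1+\eta)\left(\mathrm{OPT}+\frac{P\Omega}{T}\right)\le(1+\varepsilon/4)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$
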